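# The Parallel Complexity of Reproducing the Misra-Gries Summary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tangwongsan, Tirthapura, and Wu parallelized the Misra-Gries frequency summary and its sliding-window version, due to Lee and Ting. Their algorithms preserve the error guarantees, but in general do not produce the counters that the sequential algorithms would hold. We study the depth needed to produce those counters with polynomial work, for $S=\Theta(1/\varepsilon)$ counters and a minibatch of length $\mu$. When $S$ is polynomially related to $\mu$, the task is CC-hard for the infinite window and P-complete for a sliding window of size $n$. It stays hard with additive error of order $\varepsilon^{1+\delta}\mu$ (for any fixed $\delta>0$) and $\varepsilon n$, respectively. On the other side, we reproduce the infinite-window summary exactly in depth $\tilde O(\min\{1/\varepsilon,\mu^{1/3}\})$, and the sliding-window summary in depth $\tilde O(1/\varepsilon^2)$ when $\mu\le n$. These algorithms are deterministic and use polynomial work and scratch space. Thus a polynomial dependence of the depth on $1/\varepsilon$ suffices, and a polylogarithmic one is impossible unless CC $\subseteq$ NC (infinite window) or P $=$ NC (sliding window).

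**Keywords:** parallel streaming; Misra-Gries; sliding window; P-completeness; comparator circuits

## 1. INTRODUCTION

A parallel stream processor receives its input in minibatches and updates a small summary after each one. For frequency estimation, Tangwongsan, Tirthapura, and Wu [TTW14] showed that the update can be done in depth polylogarithmic in $\mu$ and $1/\varepsilon$. Earlier methods had depth $\Omega(1/\varepsilon)$. Their infinite-window algorithm also does linear work.

The speedup changes the answer. With one counter, the sequential Misra-Gries algorithm [MG82] ends the stream $a,b,c$ holding $c$. If the three items form one minibatch, the parallel algorithm ends with an empty summary. Both outputs meet the error guarantee. Still, the parallel output depends on where the stream was cut, so replaying a log in larger batches need not restore the state of a sequential run.

It is natural to try to strengthen [TTW14] so that the parallel algorithm agrees with the sequential one, exactly or nearly. We show that under standard assumptions this is impossible in polylogarithmic depth. The obstacle is the number of counters: with polylogarithmically many of them, exact agreement is possible in polylogarithmic depth.

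### 1.1 Our Contributions

Throughout, we consider algorithms with polynomial work.

—*Infinite-Window Lower Bound* (Theorem 3.1): For fixed rational $0<c<1$ and fixed $\delta>0$, it is CC-hard to tell whether a Misra-Gries counter ends at $0$ or at $\mu/S^{1+\delta}$ or more, even when $S=\Theta(\mu^c)$. The algorithm of [TTW14] comes within $\mu/S$ of every sequential counter, so its agreement cannot be improved by a factor $S^{\Omega(1)}$ in polylogarithmic depth unless CC $\subseteq$ NC.

—*Sliding-Window Lower Bound* (Theorem 3.2): With $S$ part of the input, it is P-complete to tell whether a Lee-Ting counter ends at $0$ or at $n/S$, even for a minibatch much shorter than the window. The polylogarithmic-depth algorithm of [TTW14, Theorem 5.8] agrees to within $O(n/S)$, so this threshold is sharp up to a constant factor.

—*Exact Algorithms* (Theorems 5.1 and 5.2): From any starting summary, the sequential Misra-Gries state after a minibatch can be computed in depth $\tilde O(\min\{S,\mu^{1/3}\})$. For $\mu\le n$, the Lee-Ting state can be computed in depth $\tilde O(S^2)$.

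The lower bounds are conditional, as they must be while P versus NC is open. The algorithms are not work efficient. Their role is to show that polylogarithmically many counters cannot give such lower bounds.

Our main tool is a *smooth summary*, a rational recurrence built from elementary symmetric polynomials. We prove that it follows Misra-Gries with a logarithmic-scale error of $\tilde O(S)$, however many items have arrived. We then show that its whole trajectory can be computed with about that many parallel Newton steps.

### 1.2 Related Work

Parallel and mergeable frequency summaries [ACH+13, CPT16, TTW14] aim to preserve the error guarantee. We know of no earlier hardness result for the sequential state itself under unit updates, nor of a polynomial-work algorithm for it with polylogarithmic depth and polylogarithmically many counters. Composing transition tables [LF80] is a general way to parallelize an automaton, but here it takes $\mu^{O(S)}$ work.

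The parallel complexity of reproducing a greedy algorithm is a classical subject [GHR95]. The class CC consists of the problems reducible to evaluating comparator circuits. It contains NL, has stable marriage and greedy matching as complete problems, and is conjectured not to lie in NC [MS92, CFL14]. Closest to our problem is list scheduling, which corresponds to streams in which each item occurs in a single run. Helmbold and Mayr [HM87] proved it P-complete for two machines and job lengths in binary, and gave a fast scaling algorithm for two machines and short jobs.

We borrow several ideas. Adding the number of decrements to every counter comes from the correspondence between Misra-Gries and Space-Saving [ACH+13]. Replacing a maximum by a sum of exponentials is standard, and Feder, Megiddo, and Plotkin [FMP00] obtained sublinear depth for stable matching by following a path of smoothed solutions. Newton's method for monotone concave systems is a form of policy iteration [PB79], and it has been combined with prefix computation to parallelize nonlinear recurrences [LZSK24].

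## 2. PRELIMINARIES AND NOTATION

We use the work-depth model on a CRCW PRAM. The notation $\tilde O$ hides factors polylogarithmic in the size of the input, which consists of a summary and a minibatch. Sorting, arithmetic on polynomially long integers, and iterated products of polynomials or matrices take polynomial work and polylogarithmic depth [KR90].

**Misra-Gries (MG):** The summary tracks at most $S$ items, each with a positive counter. Untracked items have counter $0$. If the arriving item is tracked, or fewer than $S$ items are tracked, its counter is incremented. Otherwise a *decrement* occurs: the arrival is discarded, all $S$ counters drop by one, and those that reach $0$ are removed.

**Lee-Ting (LT):** We use the following formulation of the algorithm of [LT06]. The window has size $n=S\gamma$, where $\gamma\ge2$. Block $j$ consists of positions $(j-1)\gamma+1,\dots,j\gamma$. A counter is a pair $(Q,\ell)$, where $Q$ is a list of block numbers and $0\le\ell<\gamma$. Its value is $\gamma|Q|+\ell$.

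Arrivals are handled as in MG, using these operations:

- To increment, add one to $\ell$. If $\ell$ reaches $\gamma$, append the current block number to $Q$ and reset $\ell$ to $0$.
- To decrement, subtract one from $\ell$ if $\ell>0$. Otherwise remove the last entry of $Q$ and set $\ell=\gamma-1$.

After position $n+j\gamma$, block $j$ has left the window and is erased from every list. The residue $\ell$ records no positions and does not expire. Counters of value $0$ are removed.

**Complete Problems:** In *greedy matching*, the left vertices of a bipartite graph are processed in order, and each takes its lowest-numbered unmatched neighbor, if any. Deciding whether a given right vertex gets matched is CC-complete [MS92; CFL14, Section 5]. Evaluating a monotone Boolean circuit is P-complete [Gol77]. Our reductions run in logarithmic space.

**Symmetric Polynomials:** Let $\sigma_r$ be the $r$-th elementary symmetric polynomial, with $\sigma_0=1$. For a vector $w$, write $w_{-B}$ for $w$ without the coordinates in $B$, and $w(B)=\sum_{e\in B}w_e$. Products, quotients, and inequalities of vectors are coordinatewise.

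**Theorem 2.1 (Marcus-Lopes [ML57])** *For $1\le r\le m$, the function $\sigma_r/\sigma_{r-1}$ is superadditive on positive vectors of length $m$.*

This function is positive and homogeneous of degree one, so it is also concave and nondecreasing.

## 3. LOWER BOUNDS

### 3.1 Infinite Window

**Theorem 3.1** *Fix a rational $c\in(0,1)$ and a constant $\delta>0$. Given $S$, an item, and a minibatch of length $\mu$ with $S=\Theta(\mu^c)$, run MG from the empty summary. It is CC-hard to distinguish whether the item's final counter is $0$ or at least $\mu/S^{1+\delta}$.*

The idea is that MG, reading a preference list backwards, selects the most preferred item that is still available.

Proof. Take a greedy matching instance with $p\ge2$ vertices on each side, and any $S\ge2p$. We use $S+2$ items: the $p$ right vertices, one spare item per left vertex, and fillers. The *list* of a left vertex contains its neighbors in order, then its own spare, then all other items. If each left vertex in turn takes the first untaken item on its list, none goes past its spare. The right vertices taken are then exactly the matched ones.

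The stream has $p$ rounds, and round $i$ is the reversed list of left vertex $i$. We claim that after each round, the summary holds exactly the items taken so far, each with counter $1$.

Let $P$ be the taken set before a round, so $|P|\le S-1$. Let $f_1,\dots,f_s$ be the other items in order of arrival, where $s=S+2-|P|\ge3$. The items $f_1,\dots,f_{s-2}$ fill the summary, and $f_{s-1}$ causes a decrement. This removes $f_1,\dots,f_{s-2}$. It leaves counter $1$ on the members of $P$ that have already arrived and removes the others. The remaining arrivals are those other members of $P$ and $f_s$. They all fit, since $|P|+1\le S$. The round ends with $P\cup\{f_s\}$, and $f_s$ is the first untaken item on the list. This proves the claim.

Now repeat each arrival $r$ times in a row. By induction this multiplies all counters by $r$. An increment becomes $r$ increments, and a decrement becomes $r$ decrements because all $S$ counters are then at least $r$. So the designated right vertex ends with counter $r$ if it is matched and $0$ otherwise, and $\mu=rp(S+2)$.

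Choose an integer $d$ with $1/d\le\min\{\delta,1/c-1\}$, and set $S=(2p)^d$. Then $p(S+2)\le S^{1+1/d}\le S^{1/c}$. With $r=\lfloor S^{1/c}/(p(S+2))\rfloor\ge1$, we get $\mu=\Theta(S^{1/c})$ and $r\ge\mu/S^{1+\delta}$. □

### 3.2 Sliding Window

**Theorem 3.2** *Given $S$, $\gamma$, an LT state, an item, and a minibatch, it is P-complete to distinguish whether the item's final counter has value $0$ or $\gamma=n/S$. This holds even for states reached from the empty summary and minibatches of length at most $n/\sqrt S$.*

A decrement followed by an increment restores a counter's value, but may replace an old block number by a new one. We use this to decide which counters survive expiry.

Proof. Membership in P is clear. Take a monotone circuit with gates $1,\dots,m$ in topological order. Each gate is a constant, or an AND or OR of two earlier gates. Set $S=m^2$ and $\gamma=3(S+1)$. We use items $g_1,\dots,g_S$ and $z$. In the first window, block $i$ consists of $\gamma$ copies of $g_i$. This gives the starting state, in which $g_i$ has counter $(\langle i\rangle,0)$.

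The minibatch consists of *rounds*, each a permutation of the $S+1$ items. Between rounds, $z$ will be untracked, and each $g_i$ will either be untracked or have a counter with $|Q|=1$ and $\ell=0$.

Consider a round that starts in such a state. Exactly one decrement occurs, at the last item that was untracked when the round began. All initially untracked items are untracked afterwards. A tracked item that arrives before the decrement returns to its original counter. A tracked item that arrives after it first drops to $(\langle\,\rangle,\gamma-1)$ and then receives the current block number. We say that this item is *renewed*.

An *idle* round puts $z$ last and renews nothing. For $I\subseteq\{1,\dots,j-1\}$, the round $\mathrm{test}(j,I)$ has the order

$$\{g_i: i\notin I\cup\{j\}\},\quad z,\quad g_j,\quad \{g_i:i\in I\}.$$

If $g_j$ is tracked, this round renews it exactly when all $g_i$ with $i\in I$ are tracked. It renews no $g_i$ with $i>j$.

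For $j=1,\dots,m$, phase $j$ occupies positions $n+(j-1)\gamma+1,\dots,n+j\gamma$ and has three rounds. It begins with the following tests, and its other rounds are idle.

| Gate $j$ | Tests |
|---|---|
| constant $0$ | none |
| constant $1$ | $\mathrm{test}(j,\emptyset)$ |
| $a\wedge b$ | $\mathrm{test}(j,\{a,b\})$ |
| $a\vee b$ | $\mathrm{test}(j,\{a\})$, $\mathrm{test}(j,\{b\})$ |

Item $g_j$ enters phase $j$ with its original block, which expires at the end of that phase. Renewed blocks have numbers above $S$ and outlast the minibatch. Thus $g_j$ is tracked at the end of phase $j$, and of every later round, exactly when it is renewed in phase $j$. By induction, this happens exactly when gate $j$ is true. The final value of $g_m$ therefore gives the circuit's output. The minibatch has length $m\gamma=n/\sqrt S$. □

Each phase ends with an idle round, so the reduction also works if a block is erased just before position $n+j\gamma$ is processed.

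## 4. THE SMOOTH SUMMARY

This section proves the following theorem, on which both exact algorithms rest.

**Theorem 4.1** *Suppose we are given $S$, a stream of length $N$, and a number $R\ge1$ such that MG, started empty, makes at most $R$ decrements. The summaries after all prefixes can be computed deterministically with polynomial work and $O(\min\{S,\sqrt R\}\operatorname{polylog}N)$ depth.*

If $S\ge N$, no decrement occurs and counting suffices. So let $K=S+1\le N$, and assume $R\le N$. Rename the items into a universe of size $U=N+1$.

Let $L$ be the number of decrements so far. The *level* $v_e$ of item $e$ is its counter plus $L$. An arrival of $x$ acts on the levels in up to two steps:

1. *Increment:* Add one to $v_x$.
2. *Lift:* If $K$ items now have level above $L$, increase $L$ by one and raise all other items to level $L$.

Each decrement destroys $K$ units. After $t$ arrivals, the $K$ largest levels therefore sum to $t$.

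Let $h_e\in\{0,\dots,N\}$ be the level of $e$ just after its latest arrival, or $0$ if it has not arrived. Then $v_e=\max\{h_e,L\}$. Moreover, $L$ is the $K$-th largest entry of $h$: fewer than $K$ entries exceed $L$, and at least $K$ had reached $L$ when it was last set. So it suffices to compute $h$ at all times.

### 4.1 Definition and Basic Properties

Fix $q\ge1+1/N$, and let $\rho=\sigma_K/\sigma_{K-1}$. The *smooth summary* is a positive vector $w$ of length $U$, initially all ones. An arrival of $x$ applies the map $G$ that changes only coordinate $x$:

$$G(w)_x=q\,w_x+(q-1)\,\rho(w_{-x}).$$

Since $\sigma_K(w)=(w_x+\rho(w_{-x}))\,\sigma_{K-1}(w_{-x})$, this multiplies $\sigma_K(w)$ by exactly $q$. By Theorem 2.1, $G$ is nondecreasing, concave, and homogeneous of degree one.

**Lemma 4.2** *Let $y,z$ be positive vectors, and let $J$ be the Jacobian of $G$ at $z$. Then $J$ is nonnegative, and*

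$$Jz=G(z),\qquad Jy\ge G(y),\qquad J(z^2/y)\ge G(z)^2/G(y).$$

Proof. All but the last inequality follow from monotonicity, homogeneity, and concavity. For the last, only coordinate $x$ needs proof.

On vectors of length $m=U-1$, the function $u\mapsto1/\rho(1/u)$ equals $\sigma_{m-K+1}(u)/\sigma_{m-K}(u)$. It is therefore concave and homogeneous, and lies below its tangent at $1/z_{-x}$. Evaluating both at $1/y_{-x}$ gives

$$\nabla\rho(z_{-x})\cdot(z^2/y)_{-x}\ge\rho(z_{-x})^2/\rho(y_{-x}).$$

By Cauchy-Schwarz,

$$\bigl(J(z^2/y)\bigr)_x\ge q\frac{z_x^2}{y_x}+(q-1)\frac{\rho(z_{-x})^2}{\rho(y_{-x})}\ge\frac{G(z)_x^2}{G(y)_x}.\qquad\square$$

### 4.2 Tracking Misra-Gries

**Lemma 4.3** *There is a number $\Gamma=2^{O(\min\{K,\sqrt R\}\log^2N)}$, depending only on $K,R,N$, such that for every $q\ge1+1/N$, at all times and for all items,*

$$q^{h_e}/\Gamma\le w_e\le\Gamma q^{h_e}.$$

Adding up the errors of individual arrivals would give a bound exponential in $N$. Instead, we compare the two processes through $K+1$ potentials that interpolate between them:

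$$Z_j=\max_{|B|=K-j}q^{v(B)}\,\sigma_j(w_{-B}),\qquad 0\le j\le K.$$

After $t$ arrivals, $Z_0=q^t$ and $Z_K=q^t\binom UK$. We regard the update of $w$ as part of the increment step.

**Claim 4.4** *An increment multiplies each $Z_j$ by at most $q$.*

Proof. Fix $B$. If $x\in B$, the factor $q^{v(B)}$ is multiplied by $q$ and the other factor is unchanged. If $x\notin B$ and $j=0$, nothing changes.

Otherwise, let $u=w_{-(B\cup\{x\})}$. Sending the coordinates in $B$ to infinity and using monotonicity gives $\rho(w_{-x})\le\sigma_j(u)/\sigma_{j-1}(u)$. Hence $\sigma_j(w_{-B})$ increases by

$$(q-1)\bigl(w_x+\rho(w_{-x})\bigr)\sigma_{j-1}(u)\le(q-1)\,\sigma_j(w_{-B}).\qquad\square$$

A lift can raise a potential substantially only when potentials on both sides of it are large.

**Claim 4.5** *If $Z_j$ and $Z'_j$ are the potentials just before and after a lift, then*

$$Z'_j\le Z_j+\sum_{a=1}^{\min\{j,K-j\}}U^{3a}\sqrt{Z_{j-a}Z_{j+a}}.$$

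Proof. Let $v$ be the levels before the lift, $L$ the new number of decrements, and $P$ the set of $K$ items with $v_e\ge L$. Let $B$ attain $Z'_j$, and put $b=|B\setminus P|\le K-j$. Then $|P\setminus B|=j+b$, and

$$Z'_j=F\,\sigma_j(w_{-B}),\qquad\text{where }F=q^{v(B\cap P)+bL}.$$

Sort the entries of $w_{-B}$ as $\omega_1\ge\omega_2\ge\cdots$. Call the ranks $1,\dots,j$ *top*, the ranks $j+1,\dots,j+b$ *middle*, and the rest the *tail*. For $0\le m\le j+b$, let $E_m$ be $\sigma_m$ of $\omega_1,\dots,\omega_m$ together with the tail.

First we relate $E_m$ to the old potentials. Form a set of size $K-m$ from $B\cap P$ and the $j+b-m$ members of $P\setminus B$ with the smallest $w$. The latter have levels at least $L$. In sorted order, their weights are at most $\omega_{m+1},\dots,\omega_{j+b}$. Therefore $Z_m\ge Fq^{(j-m)L}E_m$. In particular, for $1\le a\le\min\{j,b\}$,

$$FE_j\le Z_j,\qquad F^2E_{j-a}E_{j+a}\le Z_{j-a}Z_{j+a}.\tag{1}$$

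Next, for $m\ge1$,

$$\omega_mE_{m-1}\le E_m\le U\omega_mE_{m-1}.\tag{2}$$

Indeed, the monomials containing $\omega_m$ sum to $\omega_mE_{m-1}$. Every other monomial contains a tail entry, which is at most $\omega_m$. Define

$$\pi_a=\frac{\omega_{j+1}\cdots\omega_{j+a}}{\omega_{j-a+1}\cdots\omega_j}\le1.$$

By (2), $\pi_a\le U^aE_{j-a}E_{j+a}/E_j^2$.

Finally, a monomial of $\sigma_j(w_{-B})$ with exactly $a\ge1$ middle ranks omits at least $a$ top ranks. Exchange its middle ranks for $a$ omitted top ranks. The result is a monomial of $E_j$, and the original is at most $\pi_a$ times as large. Each result arises from at most $U^{2a}$ originals. Using $\pi_a\le\sqrt{\pi_a}$,

$$\sigma_j(w_{-B})\le E_j+\sum_{a=1}^{\min\{j,b\}}U^{2a}\pi_aE_j\le E_j+\sum_{a=1}^{\min\{j,b\}}U^{3a}\sqrt{E_{j-a}E_{j+a}}.$$

Multiplying by $F$ and applying (1) proves the claim. □

Proof of Lemma 4.3. Let $X_j$ stand either for $Z_j/q^t$ or for $Z_{K-j}/Z_K$. In both cases $X_j\le U^j$ initially, increments do not increase $X_j$, and lifts obey the inequality of Claim 4.5. We bound $X_1$ by a concave barrier.

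Put $\Lambda=\ln(2NU^3)$, and let $(\alpha,\kappa)$ be either $(2K\Lambda,\,0)$ or $(\Lambda\sqrt R,\ \Lambda/(2\sqrt R))$. Both choices satisfy

$$a\Lambda-\frac{\alpha a^2}{2j}\le\kappa j\qquad(1\le a\le j\le K).\tag{3}$$

For the first this is immediate, and for the second it follows by maximizing over $a$. We show that after $r$ lifts,

$$X_j\le Y_j(r):=(1+1/N)^r\exp\bigl(\alpha j\ln(K/j)+j\ln U+r\kappa j\bigr),$$

where $0\ln(K/0)=0$. This holds for $r=0$. For $0\le s\le1$ we have $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$. Taking $s=a/j$ gives

$$\sqrt{Y_{j-a}(r)Y_{j+a}(r)}\le Y_j(r)\exp\bigl(-\alpha a^2/(2j)\bigr).$$

Since $U^{3a}=(2N)^{-a}\exp(a\Lambda)$, inequality (3) shows that the next lift leaves $X_j$ at most

$$Y_j(r)\Bigl(1+\exp(\kappa j)\sum_{a\ge1}(2N)^{-a}\Bigr)\le Y_j(r+1).$$

This completes the induction. With the better choice of $(\alpha,\kappa)$, both $Z_1/q^t$ and $Z_{K-1}/Z_K$ are always at most a number $Y\ge1$ with

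$$\ln Y=1+\alpha\ln K+\ln U+R\kappa=O(\min\{K,\sqrt R\}\log^2N).$$

Now consider the moment just after an arrival of $x$ has been processed, when $h_x=v_x$. Choose $K-1$ items other than $x$, including all other tracked items, and call this set $B$. Then $v(B)+v_x=t$ and $Z_1\ge q^{v(B)}w_x$, so $w_x\le Yq^{h_x}$.

For the lower bound, the arrival increased $\sigma_K(w)$ by $(1-1/q)Z_K$, and this increase is at most $w_x\sigma_{K-1}(w_{-x})$. Also $Z_{K-1}\ge q^{v_x}\sigma_{K-1}(w_{-x})$. Hence

$$w_x\ge(1-1/q)\,q^{h_x}Z_K/Z_{K-1}\ge\frac{q^{h_x}}{(N+1)Y}.$$

Neither $w_x$ nor $h_x$ changes between arrivals of $x$, and before the first one $w_x=q^{h_x}=1$. Any $\Gamma\ge(N+1)Y$ works, and we take a power of two of that order. □

### 4.3 Computing the Smooth Summary

In this section, $q$ and all input vectors are rational with $\operatorname{poly}(N)$ bits, and all vector entries are at least $1$. Let $G_t$ be the map for arrival $t$. An *orbit* on a time interval is a sequence with $y_t=G_t(y_{t-1})$. An *$M$-cover* of this orbit is a sequence $z$ on the same interval such that

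$$y_t\le z_t\le My_t\qquad\text{and}\qquad z_t\ge G_t(z_{t-1}).$$

**Lemma 4.6** *Given the first vector of an orbit and an $M$-cover with $M\ge2$, we can compute a $(3M/4)$-cover with polynomial work and polylogarithmic depth. Its entries are multiples of $\theta=1/(10(N+1))$.*

Proof. Index the interval from $0$. Let $J_t$ be the Jacobian of $G_t$ at $z_{t-1}$, and take the Newton step

$$z'_0=y_0,\qquad z'_t=J_tz'_{t-1}.$$

Lemma 4.2 gives $z'_t\ge G_t(z'_{t-1})$, and hence $z'_t\ge y_t$ by induction.

For an upper bound, let $\varphi(s)=(2Ms-s^2)/(2M-1)$. This function increases on $[1,M]$, and $\varphi(1)=1$. Define

$$u_t=y_t\,\varphi(z_t/y_t)=\frac{2Mz_t-z_t^2/y_t}{2M-1}.$$

Then $u_0\ge y_0$. Put $g=G_t(z_{t-1})$, so that $y_t\le g\le z_t$. By Lemma 4.2,

$$J_tu_{t-1}\le\frac{2Mg-g^2/y_t}{2M-1}=y_t\,\varphi(g/y_t)\le u_t.$$

Since $J_t$ is nonnegative, induction yields $z'_t\le u_t\le\varphi(M)y_t\le(2M/3)y_t$.

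To control bit lengths, let $z''_t$ be $(1+\theta)^tz'_t$ rounded up to multiples of $\theta$. Since $z'_t\ge1$,

$$(1+\theta)^tz'_t\le z''_t\le(1+\theta)^{t+1}z'_t.$$

Monotonicity and homogeneity give $G_t(z''_{t-1})\le(1+\theta)^tz'_t\le z''_t$. As $(1+\theta)^{N+1}<9/8$, the sequence $z''$ is a $(3M/4)$-cover.

The entries of $J_t$ are fixed rational expressions in $q$ and elementary symmetric polynomials, which are coefficients of products $\prod_e(1+z_eX)$. So all $J_t$, and then all their prefix products, can be computed exactly with polynomial work and polylogarithmic depth. □

Newton's method needs a cover to start from. The next lemma builds one from a rough guess.

**Lemma 4.7** *Let $w_0,\dots,w_N$ be the orbit of the all-ones vector. Suppose we are given $2\le\Delta\le2^{\operatorname{poly}(N)}$ and vectors $g_t$ with $g_0=w_0$ and $w_t/\Delta\le g_t\le\Delta w_t$. Then a $2$-cover of $w$ can be computed with polynomial work and $O(\log\Delta\cdot\operatorname{polylog}N)$ depth.*

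Proof. Let $y^a$ be the orbit that starts from $g_a$ at time $a$. By monotonicity and homogeneity, it stays within a factor $\Delta$ of $w$. Any two such orbits are therefore within a factor $\Delta^2$ of each other.

We compute a $2$-cover of $y^a$ on $[a,b]$ by divide and conquer. For $b=a+1$, use the orbit itself. Otherwise split at the midpoint $c$. In parallel, compute $2$-covers $z$ of $y^a$ on $[a,c]$ and $\tilde z$ of $y^c$ on $[c,b]$. Join them by using $z_t$ for $t\le c$ and $2\Delta^2\tilde z_t$ for $t>c$.

Since $z_c\le2y^a_c\le2\Delta^2\tilde z_c$, we have $G_{c+1}(z_c)\le2\Delta^2\tilde z_{c+1}$. The joined sequence is thus a $4\Delta^4$-cover of $y^a$. Applying Lemma 4.6 $O(\log\Delta)$ times makes it a $2$-cover.

The recursion has $O(\log N)$ levels. By Lemma 4.3, all entries are at most $4\Delta^5\Gamma q^N$, so the rounding keeps their bit lengths polynomial. □

Proof of Theorem 4.1. Set $\Delta=4\Gamma^3$. We compute $2$-covers of the smooth summary for $q_i=(1+1/N)^{2^i}$, for $i=0,1,\dots$, and stop once $q_i>2\Gamma^2$. There are $O(\log N)$ stages, and each $q_i$ has polynomial bit length.

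In stage $0$ we have $1\le q_0^{h_e}\le3$. By Lemma 4.3, all-ones vectors are valid guesses for Lemma 4.7. A $2$-cover $z$ from stage $i$ satisfies, at every time,

$$q_i^{h_e}/\Gamma\le z_e\le2\Gamma q_i^{h_e}.\tag{4}$$

So $z_e^2$ is within a factor $4\Gamma^2$ of $q_{i+1}^{h_e}$, and within a factor $\Delta$ of the smooth summary for $q_{i+1}$. We use these squares as the next guesses, resetting $g_0$ to all ones.

In the last stage, the intervals in (4) are disjoint for different integers $h_e$. Testing all $N+1$ candidates in parallel recovers $h$ at every time, and hence all the summaries. The depth is $O(\log\Gamma\cdot\operatorname{polylog}N)$. □

## 5. EXACT MINIBATCH PROCESSING

### 5.1 Infinite Window

**Theorem 5.1** *Given any MG summary with $S$ counters and a minibatch of length $\mu$, the sequential summaries after all prefixes of the minibatch can be computed deterministically with polynomial work and $\tilde O(\min\{S,\mu^{1/3}\})$ depth.*

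Large starting counters can allow almost every arrival to cause a decrement. While they do so, however, few counters are available to the other items. We split the minibatch to exploit this.

Proof. A counter above $\mu$ cannot vanish during the minibatch. We may therefore cap counters at $\mu+1$ and add the differences back afterwards. The capped summary is produced, with no decrements, by a stream of length at most $S(\mu+1)$. Prepending this stream lets us apply Theorem 4.1 from any starting summary, which gives depth $\tilde O(S)$.

Now let $s=\lceil\mu^{1/3}\rceil$, and suppose $S>s$. Sort the starting counters as $c_1\le\dots\le c_S$, counting empty slots as $0$. Put $\tau=c_{s+1}$. The first part of the minibatch runs through the $\tau$-th decrement, or to the end if there is no such decrement. It is empty if $\tau=0$.

The items holding $c_{s+1},\dots,c_S$ are tracked whenever an arrival in the first part is processed. The other items therefore behave as MG with $s$ counters on their own substream. Simulating that substream takes depth $\tilde O(s)$. It gives the number of decrements after each prefix, and so locates the end of the first part. The remaining counters follow by counting occurrences and subtracting decrements.

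Let $D$ be the total number of decrements in the minibatch. Each takes one unit from each of $S+1$ distinct items, including the arriving one. An item with starting counter $c$ and $f$ arrivals loses at most $\min\{D,c\}+f$ units. Hence

$$(S+1)D\le(s+1)\tau+(S-s-1)D+\mu,$$

which gives $D\le\tau+\mu/(s+2)$. The rest of the minibatch thus contains at most $\mu^{2/3}$ decrements. Theorem 4.1 processes it in depth $\tilde O(\mu^{1/3})$. □

### 5.2 Sliding Window

**Theorem 5.2** *Given an LT state and a minibatch of length $\mu\le n$, the sequential state after the minibatch can be computed deterministically with polynomial work and $\tilde O(S\min\{S,\mu^{1/3}\})$ depth.*

Proof. Cut the minibatch at block boundaries into at most $S+1$ pieces. Blocks expire only at these boundaries, so within a piece the counter values follow MG. Theorem 5.1 gives all intermediate values.

Suppose an item's smallest value during the piece, including its starting value, is $a$, and its final value is $b$. Its list keeps the first $\lfloor a/\gamma\rfloor$ old entries. The other $\lfloor b/\gamma\rfloor-\lfloor a/\gamma\rfloor$ entries are the current block number, and $\ell=b\bmod\gamma$. We rebuild all counters in parallel, erase the expired block if there is one, and move to the next piece. □

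## 6. CONCLUSION

The polylogarithmic depth achieved in [TTW14] relies on the freedom to depart from the sequential summary. Unless CC $\subseteq$ NC for the infinite window, or P $=$ NC for the sliding window, the departure must be nearly as large as the error guarantee in the worst case. Exact agreement is possible at a depth polynomial in $1/\varepsilon$, given polynomial work and, for the sliding window, minibatches no longer than the window.

Our bounds do not determine the best exponent of $1/\varepsilon$. We also leave open whether the infinite-window problem is P-complete, and whether our depth bounds can be achieved with near-linear work.
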